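# Approximating distances between first-order logic objects: when the search over renamings can be shortened

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance of Ramon and Bruynooghe between two clauses or models is a minimum over the $n!$ renamings of their $n$ variables. We show that the possibility of a much shorter search depends on the underlying distance between atoms.

If distinct atoms are at distance 1, then for arbitrary sets of atoms of total size $s$, with no bound on arity or nesting, a $(1+\varepsilon)$-approximation can be computed in time $(\log s/\varepsilon)^{O(n)}s^{O(1)}$. The exact distance $k$ can be computed in time $((2+k/n)\log s)^{O(n)}s^{O(1)}$. For objects of polynomial size and fixed $\varepsilon$, the first bound is $2^{O(n\log\log n)}$.

For the atom distance of Nienhuys-Cheng, assuming the Gap Exponential Time Hypothesis, some fixed ratio $1+\varepsilon_0$ requires time $n^{\Omega(n)}$. This holds already for function-free atoms with at most two variables.

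**Keywords:** First order logic, distances, approximation schemes, exponential-time algorithms.

# 1 Introduction

Clustering and instance based learning over clauses or models need a distance that notices when one variable occurs in several atoms. Ramon and Bruynooghe [17] build such a distance in three levels. A distance between atoms is lifted to sets of atoms by an optimal matching, and the result is minimised over all renamings of the variables. The first two levels take polynomial time. The third ranges over $n!$ renamings, which is why their complexity guarantee assumes a constant number $n$ of variables. We ask how much of this search is needed.

For exact computation little can be saved in general. Subgraph isomorphism is a special case, and it needs time $n^{\Omega(n)}$ under the Exponential Time Hypothesis (ETH) [6]. Nor is there a polynomial-time approximation scheme unless P = NP [3].

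Faster algorithms exist for special cases. Distance zero is an isomorphism problem, which group theory solves in time $2^{O(n)}s^{O(1)}$ on objects of size $s$ [12, 18], and in quasipolynomial time for hypergraphs [14]. The obvious way to let such a test tolerate errors is to guess the wrong atoms, at a factor $s$ per error. For graphs, an additive error $\varepsilon n^2$ can be achieved in quasipolynomial time [2], and in polynomial time for bounded VC dimension [7]. These methods extend to fixed arity, but say little about objects that are sparse or close to each other. Single-exponential exact algorithms are known when one of two graphs has small separators [5]. We know of no published algorithm that achieves a constant ratio on arbitrary sets of atoms of polynomial size in time $n^{o(n)}$.

In this paper we give an approximation scheme with such a running time for the discrete atom distance, in which distinct atoms are at distance 1. It runs in time $(\log s/\varepsilon)^{O(n)}s^{O(1)}$ on all finite sets of atoms, whatever their arities and terms (Theorem 3). For fixed $\varepsilon$ this is $n^{o(n)}$ whenever $\log s=n^{o(1)}$. The same method finds the exact distance $k$ in time $((2+k/n)\log s)^{O(n)}s^{O(1)}$ (Theorem 4). Both algorithms are deterministic and use polynomial space.

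Some restriction on the atom distance is necessary. The distance of Nienhuys-Cheng [15], used in the mutagenesis experiment of [17], gives credit for each argument on which two atoms agree. Under Gap-ETH it admits no approximation scheme in time $n^{o(n)}$ (Theorem 5). For bounded arity and nesting, our first algorithm still approximates it within a constant (Corollary 1).

The main step is to cancel almost all of the two objects against each other, before a renaming is known. What remains has only polylogarithmically many atoms per error. Function symbols play a useful role here: variables that usually occur together can be replaced by terms in one variable, without deciding where that variable goes.

Several ingredients are borrowed. Fixing a few variables to split the others into classes is standard in isomorphism testing (e.g. [10]). The alternative between a frequent subset and a spread family comes from work on sunflowers [1]. That nearly invariant sets are close to invariant ones is a known principle [4]. Exhaustive sampling and placement in stages come from [2, 11]. The lower bound uses the grouping and the guessing of multiplicities of [6].

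Section 2 gives the definitions, and section 3 the operations that we apply to sets of atoms. Section 4 contains the cancellation step and section 5 treats the sets that remain. The algorithms follow in section 6 and the lower bound in section 7. Section 8 lists what remains open.

# 2 Preliminaries

Terms and atoms are defined as usual. We treat a negated atom as an atom with a new predicate symbol, so clauses and finite models are both finite sets of atoms.

The input is a pair $A,B$ of such sets. Its total size is $s\ge4$, and $n$ is the larger of the two numbers of variables. Let $V$ and $V'$ be sets of exactly $n$ variables containing those of $A$ and $B$ respectively. A *renaming* is a bijection $V\to V'$. Logarithms have base 2.

**Definition 1 (matching distance [17])** *Let $d\le 1$ be a distance between atoms. Then*
$$d^m(A,B)=\min_\mu\Big(\sum_{(a,b)\in\mu}d(a,b)+\frac{|A|+|B|-2|\mu|}{2}\Big),$$
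*where $\mu$ ranges over the matchings between $A$ and $B$.*

**Definition 2 (renaming distance [17])** *$D_d(A,B)=\min_\sigma d^m(A\sigma,B)$, where $\sigma$ ranges over the renamings.*

**Example 1** *For the discrete atom distance, $D_d=\delta/2$, where*
$$\delta(A,B)=\min_\sigma|A\sigma\triangle B|.$$
*In the distance $d_{nc}$ of Nienhuys-Cheng, expressions with different top symbols are at distance 1, and each variable counts as a separate symbol. Otherwise*
$$d_{nc}\big(p(s_1,\dots,s_a),p(t_1,\dots,t_a)\big)=\frac1{2a}\sum_i d_{nc}(s_i,t_i).$$

For both distances, $D_d$ is the distance $d_0^{\Theta_r}$ of [17] with $M=1$. Indeed, sending a variable of $A$ outside $V'$ is never better than sending it to an unused variable of $V'$.

**Definition 3 (context)** *A context is obtained from an atom by replacing every occurrence of one of its variables by the symbol $\square$. Its remaining variables form the set $\mathrm{var}(c)$. For $u\notin\mathrm{var}(c)$, the atom $c[u]$ is obtained by putting $u$ in place of $\square$.*

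Thus the atoms containing $u$ correspond bijectively to the contexts not containing $u$.

**Definition 4 (weighting)** *A weighting for $u$ is a nonnegative function $w$ of finite support on the contexts not containing $u$. Its total weight is $|w|$. For a set $Z$ of variables, $w(Z)$ is the total weight of the contexts $c$ with $Z\subseteq\mathrm{var}(c)$.*

# 3 Operations on sets of atoms

**Definition 5 (instance)** *An instance is a pair of sets of atoms whose variables are divided into sorts. Each sort has equally many variables on the two sides. A renaming $\sigma$ is admissible if it respects the sorts. Its cost is $|A\sigma\triangle B|$.*

The input is an instance with a single sort. We describe a polynomial-time *decoder* that reads a string of *advice* and outputs a renaming. We fix an optimal renaming $\pi$ and show that some short advice, chosen with knowledge of $\pi$, makes the output almost as good as $\pi$. The final algorithm tries all short strings.

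In the analysis we identify $u$ with $\pi(u)$. The atoms of $A\cap B$ are then called *common*, and those of $E=A\triangle B$ are *errors*. We write $\mathrm{err}(u)$ for the number of errors containing $u$. The decoder does not know this identification, so anything it needs on both sides must be computed or named on both sides.

We use three operations.

- *Fixing.* The advice names $u$ and $\pi(u)$, and both are replaced by the same new constant. This takes $O(\log n)$ bits. A whole sort of size $N$ can be fixed with $O(N\log 2N)$ bits.
- *Splitting.* The sorts are refined by labels that are known on both sides and preserved by $\pi$.
- *Merging.* The decoder is given disjoint tuples $(u,z_1,\dots,z_j)$ on one side and their images on the other. It is not told which tuple goes to which. On both sides it substitutes $f_i(u)$ for $z_i$, where $f_1,f_2,\dots$ are new functors. The new sort of the *head* $u$ is the list of the old sorts of $u,z_1,\dots,z_j$.

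After each operation $\pi$ is still admissible, and every admissible renaming of the new instance gives one of the old instance with the same cost. For merging, extend $\sigma$ by sending the tuple with head $u$ to the tuple with head $\sigma(u)$. The cost is unchanged because a substitution by distinct terms with new functors is injective on atoms.

No operation increases the number of variables of an atom, the size of a variable's sort, or $\sum_u\mathrm{err}(u)$. The instance keeps polynomial size. The letters $n$ and $s$ always refer to the original input.

**Example 2** *Let $A$ consist of the atoms $p(u_i,z_i,y)$, for many disjoint pairs $(u_i,z_i)$ and many other variables $y$. Fixing a few variables says nothing about where most pairs go. The merge $z_i\mapsto f(u_i)$ nevertheless removes every $z_i$.*

Put $r=\lceil\log s\rceil$.

**Lemma 1** *With $O(n)$ bits of advice the decoder obtains an instance in which every atom has at most $r$ variables. For some $q\ge0$, the original cost of each admissible renaming is at most its new cost plus $q$, with equality for $\pi$.*

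PROOF: As long as a common atom has more than $r$ variables, name it on both sides, using $O(r)$ bits. The two atoms determine $\pi$ on these variables, which we fix. This takes $O(1)$ bits per fixed variable.

Then delete from both sides all atoms that still have more than $r$ variables, and let $q$ be their number. They contribute at most $q$ to any cost, and all of them are errors for $\pi$. $\square$

Throughout the rest of sections 3 to 5, atoms have at most $r$ variables, and $h$ is a power of two with
$$h\ge100r,\qquad n\ge h^5. \tag{1}$$
Since $\log n\le h$, fixing $O(n/h)$ variables takes $O(n)$ bits. Weightings will be supported on contexts with fewer than $r$ variables.

**Lemma 2** *Let $1\le\kappa\le h^{16}$ and $1\le\beta\le h^3$. Suppose that, for every variable $u$, the decoder can compute a weighting $w_A^u$ from $A$ and the sorts, and a weighting $w_B^u$ from $B$ and the sorts. Let $w^u$ be their pointwise minimum. Let $L$ be a set of variables, with numbers $\Delta_u>0$ such that $|w_A^u|,|w_B^u|\le2\Delta_u$ for $u\in L$. Then one of the following holds.*

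*(a) For some $t\ge1$, a merge that removes $t$ variables can be specified with $O(t\log h)$ bits.*

*(b) There is a set $P$ of fewer than $n/\beta$ variables such that $w^u(Z)\le\kappa^{-|Z|}\Delta_u$ for all $u\in L\setminus P$ and all nonempty $Z$ disjoint from $P$.*

PROOF: Call a nonempty set $Z$ a *kernel* of $u\in L$ if $w^u(Z)>\kappa^{-|Z|}\Delta_u$. Take a maximal family of disjoint sets $\{u\}\cup Z$ with $Z$ a kernel of $u$, and let $P$ be its union. If $|P|<n/\beta$, then (b) holds by maximality.

Otherwise merge these sets, each with head $u$. This removes $t\ge|P|/2\ge n/(2\beta)$ variables. There are at most $t$ heads, so naming the set of heads on each side takes $O(t\log(en/t)+\log n)=O(t\log h)$ bits.

Consider a head $u$ whose kernel $Z$ has size $j$. We have
$$\sum_{|Z'|=j}w_A^u(Z')\le 2r^j\Delta_u .$$
So $Z$ is among the first $2(r\kappa)^j$ sets of size $j$ in order of decreasing $w_A^u$, and the same holds for $w_B^u$. The decoder can compute these orders, because each context has at most $2^r\le2s$ sets of variables.

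On each side, the advice goes through the heads in the decoder's own order. For each it gives $j$, the rank of $Z$, and one of the $j!\le r^j$ orderings of $Z$, chosen consistently with $\pi$. This takes $O(j\log h)$ bits per head, and the values $j$ add up to $t$. $\square$

**Lemma 3** *Let $w$ be a weighting with $|w|\le\Delta$ and $w(Z)\le\kappa^{-|Z|}\Delta$ for all nonempty $Z$. Let $U$ contain each variable independently with probability $\rho\ge r/\kappa$. Then*
$$Y=\sum_{c:\ \mathrm{var}(c)\subseteq U}w(c)\rho^{-|\mathrm{var}(c)|}$$
*has mean $|w|$ and variance at most $2r\Delta^2/(\kappa\rho)$.*

PROOF: The mean is immediate. The variance equals
$$\sum_{c,c'}w(c)w(c')\big(\rho^{-|\mathrm{var}(c)\cap\mathrm{var}(c')|}-1\big). \tag{2}$$
This is at most
$$\sum_c w(c)\sum_{\emptyset\ne Z\subseteq\mathrm{var}(c)}\rho^{-|Z|}w(Z)\le\Delta^2\Big(\big(1+\tfrac1{\kappa\rho}\big)^r-1\Big)\le\frac{2r\Delta^2}{\kappa\rho}.\qquad\square$$

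# 4 Reducing the number of atoms

Two large objects may differ in very few atoms. An approximation error proportional to their size is then useless. We therefore first make the size nearly proportional to the number of errors.

For distinct variables $u,x$ of the same sort, let $F(u,x)$ be the set of contexts $c$, containing neither variable, such that exactly one of $c[u]$ and $c[x]$ lies in $A$. Let $k=|E|$, and let $\lambda$ be the (possibly fractional) power of two with
$$(k+1)/n\le\lambda<2(k+1)/n .$$
The advice supplies $\lambda$.

**Lemma 4** *With $O(n\log h)$ bits of advice, the three operations lead to an instance in which every nonempty sort has at least $h$ variables, and $|F(u,x)|\le5h^5\lambda$ whenever $u,x$ have the same sort.*

PROOF: Let $u$ have sort $X$, and let $c$ be a context not containing $u$. Put
$$m_A(u,c)=\frac{|\{x\in X\setminus\mathrm{var}(c):\text{ exactly one of }c[u],c[x]\text{ lies in }A\}|}{|X|},$$
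$$w_A^u(c)=\max\big(0,\ m_A(u,c)-\tfrac14\big).$$
Only *contexts of $A$*, obtained from an atom of $A$, can have positive weight. There are at most $r|A|$ of them, so the decoder can compute $w_A^u$. Define $m_B$ and $w_B^u$ in the same way.

The values $m_A(u,c)$ and $m_B(u,c)$ can differ only through an error $c[u]$, or through errors $c[x]$, each of which accounts for at most $1/|X|$. Summing over $c$ gives
$$\sum_c|w_A^u(c)-w_B^u(c)|\le\mathrm{err}(u)+\max_{x\in X}\mathrm{err}(x). \tag{3}$$

Repeatedly apply the first of the following rules that is applicable.

1. If $\mathrm{err}(u)>h^2\lambda$ for some $u$, fix $u$.
2. If a nonempty sort has fewer than $h$ variables, fix all of them.
3. If $L=\{u:|w_A^u|>h^5\lambda\}$ has at least $n/h$ elements, merge or split as described below.

Initially $\sum_u\mathrm{err}(u)\le r\lambda n$, so rule 1 is applied at most $n/h$ times. Rule 2 takes $O(\log h)$ bits per variable removed.

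*Rule 3.* Let $w^u=\min(w_A^u,w_B^u)$ and $\Delta_u=|w^u|$. Since rule 1 does not apply, (3) shows that for $u\in L$
$$\Delta_u\ge h^5\lambda/2,\qquad |w_A^u|,|w_B^u|\le2\Delta_u.$$
Apply Lemma 2 with $\kappa=h^5$ and $\beta=h^3$. In case (a) perform the merge. All such merges together take $O(n\log h)$ bits.

In case (b) we choose contexts with which to split the sorts. Let $v(c)=|\mathrm{var}(c)\setminus P|$, $\rho=h^{-3}$ and $q=1/(h^4\lambda)$. Let $U$ contain each variable outside $P$ independently with probability $\rho$. For each context $c$ of $A$, toss a coin with success probability $\min(1,q\rho^{-v(c)})$.

The coins are pairwise independent, and independent of $U$. Their probabilities are powers of two. They can therefore be generated by a random affine map over a field of characteristic two, from a seed of $O(\log(sh))=O(h)$ bits.

Call $c$ a *test* if its coin succeeds and $\mathrm{var}(c)\subseteq P\cup U$. This has probability $\theta_c=\min(\rho^{v(c)},q)$. A variable $u\in L\setminus P$ is *hit* if $w^u(c)>0$ for some test $c$. To bound the probability that $u$ is not hit, consider
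$$Y_u=\sum_{c\text{ a test}}w^u(c)/\theta_c ,$$
which has mean $\Delta_u$. Regard the variables of $P$ as constants. By pairwise independence, the terms with $c\ne c'$ in the variance of $Y_u$ are those of (2). Since $1/\theta_c\le\rho^{-v(c)}+1/q$ and $w^u(c)\le1$, the diagonal terms exceed those of (2) by at most $\Delta_u/q$ in total. Lemma 3 and Chebyshev's inequality give
$$\Pr[u\text{ is not hit}]\le\frac{2r}{\kappa\rho}+\frac1{q\Delta_u}\le\frac{2r}{h^2}+\frac2h\le\frac3h.$$

Call a variable $u$ *spoiled* if $c[u]$ is an error for some test $c$ not containing $u$. The expected number of spoiled variables is at most $q\sum_u\mathrm{err}(u)\le n/h^3$. The expected size of $U$ is also at most $n/h^3$.

By Markov's inequality, some choice of $U$ and of the seed has all three of the following properties:

- $|U|\le4n/h^3$;
- at most $4n/h^3$ variables are spoiled;
- at most $12|L|/h$ variables of $L\setminus P$ are not hit.

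As $|P|\le|L|/h^2$, at least $|L|/2$ variables are hit.

The advice gives the seed and fixes $P$, $U$ and the spoiled variables. The tests are now ground contexts, known on both sides. Label each remaining variable $u$ by the set of tests $c$ with $c[u]\in A$, and do likewise for $B$. No remaining variable is spoiled, so $\pi$ preserves these labels. Split the sorts accordingly.

*The number of splits.* Let $\Phi$ be the sum, over the current variables, of the logarithm of the size of their sort. Initially $\Phi\le nh$, and no term of this sum ever increases. A variable that is hit is either fixed or separated from more than a quarter of its sort. So each split lowers $\Phi$ by at least
$$\frac{n}{2h}\log\frac43\ge\frac n{5h}.$$
There are thus at most $5h^2$ splits. Together they fix at most $45n/h$ variables and use $O(h^3)$ bits of seeds. By (1), this is $O(n)$ bits.

*The final instance.* Suppose that no rule applies. Let $u,x\notin L$ have the same sort $X$, and let $c\in F(u,x)$. Each variable of $X\setminus\mathrm{var}(c)$ disagrees on $c$ with exactly one of $u$ and $x$. Hence
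$$m_A(u,c)+m_A(x,c)\ge1-r/h,\qquad w_A^u(c)+w_A^x(c)\ge2/5 .$$
Both weightings have total at most $h^5\lambda$, so $|F(u,x)|\le5h^5\lambda$.

Now fix the fewer than $n/h$ variables of $L$, and apply rule 2 as long as possible. Replacing other variables by new constants does not change $|F(u,x)|$. $\square$

**Theorem 1** *Assume (1), and let an instance with at most $r$ variables per atom have $k$ errors. With $O(n\log h)$ bits of advice, the decoder obtains an instance with at most $h^7(k+1)$ atoms, again with at most $r$ variables each. Its admissible renamings include $\pi$, and each gives a renaming of the old instance with the same cost.*

PROOF: Apply Lemma 4. Let $\tau$ exchange two variables $u,x$ of the same sort. We bound $|A\triangle A\tau|$.

This set has $2|F(u,x)|$ atoms containing exactly one of $u,x$. To count those containing both, choose $r$ further variables of the sort. Such an atom $\alpha(u,x)$ has at most $r$ variables, so it omits one of the chosen variables, say $y$. Membership in $A$ changes at some step of the sequence
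$$\alpha(u,x),\quad\alpha(y,x),\quad\alpha(y,u),\quad\alpha(x,u).$$
That step gives a context in $F(u,y)$, $F(x,u)$ or $F(y,x)$. The variable $y$, the step and the context together determine the atom. Consequently
$$|A\triangle A\tau|\le(2+3r)\,5h^5\lambda\le h^6\lambda .$$

Let $\Gamma$ be the group of permutations of the variables of $A$ that respect the sorts. Each $\gamma\in\Gamma$ is a product of fewer than $n$ exchanges. By the triangle inequality, $|A\triangle A\gamma|\le2h^6(k+1)$.

Let $C$ be the union of the $\Gamma$-orbits of atoms of which more than half lies in $A$. An orbit is obtained from any of its atoms by replacing variables injectively within their sorts, and $|C|\le2|A|$. So $C$ can be computed in polynomial time.

If a fraction $a$ of an orbit $O$ lies in $A$, then for uniformly random $\gamma\in\Gamma$
$$\mathbb E\,|O\cap(A\triangle A\gamma)|=2a(1-a)|O|\ge\min(a,1-a)|O|=|O\cap(A\triangle C)|.$$
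Summing over the orbits gives $|A\triangle C|\le2h^6(k+1)$.

Since $C$ is $\Gamma$-invariant, $C'=C\sigma$ is the same set for every admissible $\sigma$. The decoder can therefore form the instance $(A\triangle C,\ B\triangle C')$. For every admissible $\sigma$,
$$(A\triangle C)\sigma\ \triangle\ (B\triangle C')=A\sigma\triangle B,$$
so all costs are preserved. Taking $\sigma=\pi$ shows that $|B\triangle C'|\le|A\triangle C|+k$. The new instance has at most $5h^6(k+1)\le h^7(k+1)$ atoms. $\square$

# 5 Distances between the reduced sets

**Theorem 2** *Assume (1), and let an instance have $S$ atoms in total, with at most $r$ variables each. With $O(n\log h)$ bits of advice, the decoder finds an admissible renaming whose cost exceeds that of $\pi$ by at most $8S/h$. If $S<h^{14}n$, it finds one whose cost is at most that of $\pi$.*

PROOF: We may assume $S>0$. The cost of $\sigma$ is $S-2|A\sigma\cap B|$, so we maximise the number of matched atoms. Put $\Delta=h^2S/n$.

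*Merging.* Whenever a variable lies in more than $\Delta$ atoms of $A$ or of $B$, fix it. There are initially at most $rS$ incidences between variables and atoms, and merging does not increase their number. So this happens at most $n/h$ times.

When there is no such variable, let $w_A^u(c)$ be 1 if $c[u]\in A$ and 0 otherwise, and define $w_B^u$ likewise. Apply Lemma 2 to all variables, with $\Delta_u=\Delta$, $\kappa=h^{16}$ and $\beta=h$. In case (a), merge and repeat. In case (b), fix $P$ and stop.

This takes $O(n\log h)$ bits. Afterwards every variable $u$ lies in at most $\Delta$ atoms of $A$. Moreover, for every nonempty set $Z$ of other variables,
$$\text{at most }h^{-16|Z|}\Delta\text{ common atoms contain }\{u\}\cup Z. \tag{4}$$

*The exact case.* If $S<h^{14}n$, then $h^{-16}\Delta<1$, so no common atom has two variables. The decoder maximises the number of matched atoms having at most one variable. This is a linear assignment problem within each sort. Its solution matches at least as many atoms as $\pi$.

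*Discarding atoms.* In the general case, call $(u,Z)$ *heavy* if $Z$ is nonempty, $u\notin Z$, and more than $h^{-12|Z|}\Delta$ atoms of $A$ contain $\{u\}\cup Z$. For each $u$ there are at most $(rh^{12})^j$ such sets $Z$ of size $j$. The decoder discards every atom of $A$ containing $\{u\}\cup Z$ for a heavy pair. By (4), the number of common atoms discarded is at most
$$n\Delta\sum_{j\ge1}(r/h^4)^j\le S/h.$$

Next divide the variables into $T=h^3$ groups. For a random division, the expected number of atoms of $A$ with two variables in one group is at most $r^2S/T\le S/h$. The advice gives a division that meets this bound, on both sides, using $O(n\log h)$ bits. The decoder splits the sorts by group and discards these atoms too.

Let $A'$ be what remains of $A$, and put $g(\sigma)=|A'\sigma\cap B|$. Then
$$g(\pi)\ge|A\pi\cap B|-2S/h. \tag{5}$$

*Placing the groups.* We define admissible renamings $\pi_0=\pi,\pi_1,\dots,\pi_T$. The renaming $\pi_i$ differs from $\pi_{i-1}$ only on group $i$, and its values there are computed by the decoder. Thus the decoder knows all of $\pi_T$.

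For $u$ in group $i$ and an admissible image $x$, let $G(u,x)$ be the number of contexts $c$ with $c[u]\in A'$ and $(c\pi_{i-1})[x]\in B$. No atom of $A'$ has two variables in group $i$. So, for admissible $\sigma$ agreeing with $\pi_{i-1}$ outside this group, $g(\sigma)$ is a constant plus $\sum_uG(u,\sigma(u))$.

Since the heavy pairs are gone, the contexts counted by $G(u,x)$ satisfy the hypothesis of Lemma 3 with $\kappa=h^{12}$. Take $\rho=h^{-5}$. The estimate $Y$ of that lemma has variance at most $2r\Delta^2/h^7$. It is therefore within $\Delta/h^3$ of $G(u,x)$ with probability at least $3/4$. The decoder can compute it for every $(u,x)$ from the values of $\pi_{i-1}$ on the sample $U$.

Take $t=O(\log n)$ independent samples and use the median estimate. By Hoeffding's inequality, all of the at most $n^2$ medians are within $\Delta/h^3$ with probability greater than $1/2$. With probability at least $1/2$, the samples have total size at most $2t\rho n$. The advice lists samples having both properties, together with their images under $\pi_{i-1}$. This takes
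$$O\big((t\rho n+t)\log n\big)=O(n/h^3)$$
bits per group, hence $O(n)$ bits altogether.

The decoder defines $\pi_i$ on group $i$ by solving the assignment problem for the estimates. This lowers $g$ by at most $2\Delta/h^3$ per variable of the group. Hence
$$g(\pi_T)\ge g(\pi)-2n\Delta/h^3=g(\pi)-2S/h.$$
By (5), $\pi_T$ matches at least $|A\pi\cap B|-4S/h$ atoms. Its cost thus exceeds that of $\pi$ by at most $8S/h$. $\square$

# 6 Distances between arbitrary sets of atoms

**Theorem 3** *Let $A,B$ be finite sets of atoms of total size $s$, with at most $n$ variables each, and let $0<\varepsilon\le1$. A renaming $\sigma$ with*
$$|A\sigma\triangle B|\le(1+\varepsilon)\,\delta(A,B)$$
*can be found deterministically in time $(\log s/\varepsilon)^{O(n)}s^{O(1)}$ and polynomial space.*

PROOF: Let $h_1$ be the least power of two with $h_1\ge100r$. Let $h_2$ be the least power of two with $h_2\ge16h_1^7/\varepsilon$. If $n<h_2^5$, try all $n!\le h_2^{5n}$ renamings.

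Otherwise (1) holds for both $h_1$ and $h_2$. Lemma 1 gives an instance with $k\le\delta(A,B)$ errors. Apply Theorem 1 with $h_1$, and then Theorem 2 with $h_2$. The resulting renaming has an original cost that exceeds $\delta(A,B)$ by at most
$$8h_1^7(k+1)/h_2\le\varepsilon(k+1)/2 .$$
For $k\ge1$ this is at most $\varepsilon\,\delta(A,B)$. For $k=0$ the excess is an integer smaller than 1, hence zero.

The advice has $O(n\log(\log s/\varepsilon))$ bits. Run the decoder, with its polynomial time limit, on every string of at most this length. Evaluate each renaming it returns on the original input, and keep the best. $\square$

**Theorem 4** *For $A,B$ as in Theorem 3, the value $k=\delta(A,B)$ and an optimal renaming can be found deterministically in time $((2+k/n)\log s)^{O(n)}s^{O(1)}$ and polynomial space.*

PROOF: Suppose first that a bound $K\ge k$ is given. Take $h_1$ as before, and let $h_2$ be the least power of two with $h_2\ge h_1(2+K/n)$. If $n<h_2^5$, try all renamings. Otherwise Lemma 1 and Theorem 1 leave at most $h_1^7(K+1)<h_2^{14}n$ atoms, and the exact case of Theorem 2 applies. In both cases an optimal renaming is found in time $h_2^{O(n)}s^{O(1)}$.

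Run this procedure for $K=1,2,4,\dots$ until the best renaming found has cost at most $K$. Then $k\le K$, so that renaming is optimal. This happens for some $K\le\max(1,2k)$. $\square$

For example, objects of polynomial size that differ in $n(\log n)^{O(1)}$ atoms can be compared exactly in time $2^{O(n\log\log n)}$.

**Corollary 1** *The renaming of Theorem 3 also gives the following.*

1. *A $(1+\varepsilon)$-approximation of the minimum, over all renamings, of the normalised matching distance of [17] for the discrete atom distance.*
2. *A $(1+\varepsilon)/c$-approximation of $D_d$, for every polynomial-time atom distance $d$ whose nonzero values on the atoms concerned lie in $[c,1]$. For $d_{nc}$ on atoms of bounded arity and nesting this ratio is constant. For function-free atoms of arity at most $a$, it is $2a(1+\varepsilon)$.*

PROOF: For a renaming of cost $t$, the normalised distance is $2t/(|A|+|B|+t)$, or 0 if both sets are empty. This is increasing in $t$, and grows by a factor at most $1+\varepsilon$ when $t$ does.

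For the second part, every renaming of cost $t$ satisfies $ct/2\le d^m(A\sigma,B)\le t/2$. $\square$

**Proposition 1** *Under ETH, the factor $(1/\varepsilon)^{O(n)}$ in Theorem 3 cannot be replaced by $(1/\varepsilon)^{o(n)}$. Neither can the factor $(2+k/n)^{O(n)}$ in Theorem 4 be replaced by $(2+k/n)^{o(n)}$.*

PROOF: Write each edge $uv$ of a graph as the two atoms $e(u,v)$ and $e(v,u)$. For graphs on $n$ vertices, $A$ is isomorphic to a subgraph of $B$ iff $\delta(A,B)=|B|-|A|$. Here $k<n^2$, so $\varepsilon=n^{-2}$ gives the exact value. Either improvement would decide subgraph isomorphism in time $n^{o(n)}$, which ETH excludes [6]. $\square$

# 7 Distances based on partial agreement of atoms

We now show that the ratio in the second part of Corollary 1 cannot be brought arbitrarily close to 1.

Gap-ETH [8, 13] asserts that the following holds for some positive constants $\gamma_0,\eta_0,C_0$. No algorithm running in time $O(2^{\eta_0N})$ distinguishes satisfiable 3-CNF formulas, with $N$ variables and at most $C_0N$ clauses, from such formulas in which every assignment falsifies at least a fraction $\gamma_0$ of the clauses.

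The standard reductions to bounded occurrence [16] and to two literals per clause [9] have linear size and preserve a constant gap. Under Gap-ETH there are therefore positive constants $\gamma,\eta,\omega$ with the following property.

> Consider 2-CNF formulas with $N$ variables, each occurring at most $\omega$ times. The maximum number of simultaneously satisfiable clauses cannot be determined within $\pm\gamma N$ in time $O(2^{\eta N})$.

A unit clause is written by repeating its literal.

**Theorem 5** *Assume Gap-ETH. There are constants $\varepsilon_0,c>0$ such that $D_{d_{nc}}(A,B)$ cannot be approximated within a factor $1+\varepsilon_0$ in time $O(n^{cn})$. This holds for sets of $O(n\log n)$ function-free atoms with one predicate of arity four and at most two variables per atom.*

PROOF: Take such a formula, with $m$ clauses. Let $n$ be least with $n\lfloor\log n\rfloor\ge N$, and put $g=\lfloor\log n\rfloor$. Both $ng$ and $n\log n$ are $(1+o(1))N$. After adding unused Boolean variables, write them as $y_{u,i}$ with $u\in V$ and $1\le i\le g$. Number the occurrences of each Boolean variable with distinct indices from $\{1,\dots,\omega\}$.

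We use constants $a_{i,j,b}$ and one further constant $*$. Suppose that occurrence $j$ of $y_{u,i}$ is a literal that is true when $y_{u,i}=b$. Represent this occurrence by the two terms $u,a_{i,j,b}$. For each clause, $A$ contains the atom whose four arguments represent its two occurrences:
$$p(u,a_{i,j,b},u',a_{i',j',b'}).$$
Thus $|A|=m$.

Let $\ell=(\ell_x)_{x\in V'}$ be a list of $n$ strings in $\{0,1\}^g$. The set $B_\ell$ consists of the $2\omega gn$ atoms
$$p(x,a_{i,j,\ell_x(i)},*,*),\qquad p(*,*,x,a_{i,j,\ell_x(i)})\qquad(x\in V',\ i\le g,\ j\le\omega).$$
A renaming $\sigma$ defines the truth assignment $y_{u,i}=\ell_{\sigma(u)}(i)$. Let $\mathrm{sat}(\ell,\sigma)$ be the number of clauses it satisfies. We claim that
$$d_{nc}^m(A\sigma,B_\ell)=\omega gn-\frac{m+\mathrm{sat}(\ell,\sigma)}8. \tag{6}$$

The empty matching costs $m/2+\omega gn$. Matching two atoms that agree in $t$ arguments lowers the cost by $1-(4-t)/8=(4+t)/8$.

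Since $*$ does not occur in $A$, the renamed atom of a clause agrees with any atom of $B_\ell$ in at most two arguments. It agrees in two only if one of its literals is true. So a satisfied clause saves at most $6/8$, and any other clause at most $5/8$.

These savings can all be attained together. In each clause choose one occurrence, a true one if possible. If it is occurrence $j$ of $y_{u,i}$, use the atom of $B_\ell$ that has $\sigma(u),a_{i,j,\ell_{\sigma(u)}(i)}$ in the same two positions. The atoms agree in the variable, and also in the constant when the literal is true. Different clauses have different occurrences, so they use different atoms of $B_\ell$. This proves (6).

It suffices to consider sorted lists $\ell$, since every truth assignment arises from a sorted list and a renaming. As $2^g\le n$, there are at most $\binom{2n-1}{n}\le4^n$ sorted lists. If $m^*$ is the maximum number of simultaneously satisfiable clauses, (6) gives
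$$\min_\ell D_{d_{nc}}(A,B_\ell)=\omega gn-(m+m^*)/8.$$
For large $N$ this value is at most $2\omega N$. Approximating each distance within $1+\varepsilon_0$ and taking the minimum therefore determines $m^*$ within $16\varepsilon_0\omega N$.

Put $\varepsilon_0=\gamma/(16\omega)$ and $c=\eta/2$. An algorithm as in the statement would determine $m^*$ within $\gamma N$ in time
$$4^nn^{cn}N^{O(1)}=2^{(c+o(1))N},$$
contrary to the property above. $\square$

# 8 Discussion

We studied the third level of the framework of [17], the search over renamings, and found that its complexity depends on the choice made at the first level.

With the discrete atom distance, a nearly optimal renaming can be described with $O(\log(\log s/\varepsilon))$ bits per variable, for all arities and terms. With the distance of Nienhuys-Cheng, an atom can earn credit through either of its variables. This lets the matching express disjunctions, and under Gap-ETH the running time of exhaustive search is then optimal, up to the constant in the exponent, even for a fixed approximation ratio.

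Our upper bounds are asymptotic. Their constants are far too large for practical use, and they give no improvement over exhaustive search when $s=2^{n^{\Omega(1)}}$.

We have not determined whether the factor $(\log s)^{O(n)}$ is needed for arbitrary sets of atoms, nor which ratio is the best attainable for $d_{nc}$ in time $n^{o(n)}$. It would also be useful to classify the atom distances for which an approximation scheme with such a running time exists.
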